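# How many bits does multi-path routing cost? Nearly tight data rate bounds for multi-hop control networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network, relay nodes merge delayed copies of the control signal by linear combination. In the first data rate model of Smarra, D'Innocenzo and Di Benedetto, favoring some links over others costs extra bits per packet. We bound the resulting tradeoff with the quadratic step tracking error, for a SISO LTI plant, a given scheduling, a fixed sensing network and deadbeat controllers of free order, without hard overshoot bounds. On every acyclic actuation network with $m$ links, $\frac12\log_2m+O(\log\log m)$ extra bits give the same infimal cost as unlimited bandwidth. In the worst case $\frac12\log_2m-O(1)$ bits are necessary. With positive weights the threshold is $\log_2m+O(1)$. If each node transmits in one time slot and has at most $\delta\ge2$ incoming links, the size-independent threshold for real weights is exactly $\log_2(\delta-1)$. For a strictly unstable plant with a one-link sensing network, and $b\ge1$ extra bits, the worst-case loss is exponential in $m4^{-b}$, up to a factor $b^3$ in the exponent and factors polynomial in $m$. With positive weights it is exponential in $m2^{-b}$.

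## I. Introduction

A Multi-hop Control Network (MCN) closes a control loop through wireless relay nodes. Sending each command along several paths protects the loop against link failures. It also turns the network into a filter, because the copies arrive with different delays [2]. The designer shapes this filter through the link weights, but merging signals of very different sizes requires long packets. Bandwidth therefore limits the achievable dynamics.

Smarra, D'Innocenzo and Di Benedetto [1] modeled this effect and posed the joint design of controller and weights as an optimization problem. They identified the minimum data rate and gave conditions for convexity, which in their first computational model include positivity of the weights. On a network with seven nodes they observed numerically that performance stops improving beyond a certain rate. They did not bound this saturation rate, the loss below it, or the loss caused by positivity.

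Later work treats weight design under packet losses [3] and the co-design of rates and network coding by integer programming [4]. Data rate theorems and rate-cost tradeoffs [5], [6] concern the information needed to control a plant, which is a different limitation. Zeros created by interconnections are studied in [7], and the effect of non-minimum phase zeros on tracking is classical [8], [9]. We are not aware of earlier bounds on the rate needed to prevent a network from creating such zeros.

In this paper we bound all three quantities left open above. Let $m$ be the number of links between controller and actuator, and let $b$ be the number of bits per packet beyond those of the quantizer. The table gives worst-case values over networks. Losses are cost ratios, with factors polynomial in $m$ omitted.

| Weights | Overhead $b$ at which the cost saturates | Loss for a given $b\ge1$ |
|---|---|---|
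| real | between $\frac12\log_2m-O(1)$ and $\frac12\log_2(m\log m)+O(1)$ | between $\exp(cm4^{-b}b^{-3})$ and $\exp(Cm4^{-b})$ |
| positive | $\log_2m+O(1)$ | $\exp(\Theta(m2^{-b}))$ |

The upper bounds hold for every acyclic topology and scheduling, and for every plant that admits deadbeat tracking. The lower bounds use a one-link sensing network. They hold for stable first-order plants in the middle column, and for plants with a pole outside the unit circle in the last column. We also find the exact threshold in terms of the fan-in when each node transmits in one slot. Finally, we construct networks on which one extra bit is optimal with real weights, while positive weights lose a factor $\exp(\Omega(m))$ for such unstable plants.

Throughout, the controller order is free and the cost is defined without hard overshoot bounds. As in [1, Problem 1], the scheduling is given, so links cannot be deleted, and quantization enters only through the rate constraint.

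Section II relates the cost to the zeros of the network. Section III recalls the rate model and introduces the networks used for the lower bounds. Section IV contains the main results.

## II. Modeling of the closed loop system

We write the model of [1] in the variable $x=z^{-1}$. The open unit disc is $\mathbb D$. Norms $\|\cdot\|_p$ and integrals refer to the uniform probability measure on the unit circle. The constants $c,C>0$ depend only on the sampled plant and may change from line to line.

The controllability (actuation) network is an acyclic graph with link set $E$, where $|E|=m$. Every link lies on a path from the controller node $v_c$ to the actuator node $v_u$. Link $e$ has a real weight $w_e$ and transmits once per frame, in slot $\eta(e)\in\{1,\dots,\Pi\}$. The fan-in $\delta_v$ is the number of links entering $v$.

A path $e_1,\dots,e_k$ has weight $\prod_iw_{e_i}$ and delay $1+\#\{i:\eta(e_{i+1})\le\eta(e_i)\}$. For $\Pi=1$ the delay is the number of hops. The transfer function $G(x)$ is the sum of $\text{weight}\cdot x^{\text{delay}}$ over all paths from $v_c$ to $v_u$. If $d$ is their minimum delay, then
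$$G=x^dF,\qquad \deg F<m .$$

The sampled plant is $P=N/(MA)$, with real polynomials satisfying $N(0)=0$ and $M(0)=A(0)=1$. The roots of $M$ lie outside $\overline{\mathbb D}$, and the $r$ roots of $A$ lie in $\overline{\mathbb D}$. The observability (sensing) network is a fixed polynomial $G_{\mathcal O}$ with $G_{\mathcal O}(1)=1$, as tracking requires. Put $\Lambda=(1-x)A$. We assume that $NG_{\mathcal O}$ and $\Lambda$ are coprime, since otherwise no deadbeat controller exists.

The controllers of [1] have the form $MQ/((1-x)D)$, where $Q,D$ are real polynomials and $D(0)=1$. The deadbeat condition is $\Lambda D+QNGG_{\mathcal O}=1$.

**Definition 1.** A real polynomial $Q$ is *admissible* for $G$ if $\Lambda$ divides $1-QNGG_{\mathcal O}$. The closed loop transfer function and the error for a unit step are then
$$T=QNG,\qquad \mathcal E=\frac{1-T}{1-x}.$$
The cost $\mathcal J(G)$ is the infimum of $\|\mathcal E\|_2^2$ over admissible $Q$. We set $J^*=\mathcal J(x^d)$.

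If $Q$ is admissible for $x^dF$, then $QF$ is admissible for $x^d$ and produces the same plant input and output. Hence $\mathcal J(G)\ge J^*$ for all weights. Multiplying $G$ by a nonzero constant does not change its cost.

**Lemma 1.** Let $G=x^dF$ with $F(1)=1$.

(i) If $F$ has no zero in $\overline{\mathbb D}$, then $\mathcal J(G)=J^*$.

(ii) If $|F|\le S$ on $\overline{\mathbb D}$ and $|F|\ge1/S$ at the roots of $\Lambda$, then $\mathcal J(G)\le(2mS)^CJ^*$.

*Proof.* Let $Q_0$ be admissible for $x^d$, with closed loop $T_0$ and error $\mathcal E_0$. Let $H$ be a real polynomial such that $\Lambda$ divides $1-FH$. Then $Q_0H$ is admissible for $G$, with error
$$\mathcal E=\mathcal E_0+\Psi T_0,\qquad \Psi=\frac{1-FH}{1-x}.$$
Since $\mathcal E_0(0)=1$, we have $\|T_0\|_2\le1+2\|\mathcal E_0\|_2\le3\|\mathcal E_0\|_2$. Thus $\mathcal J(G)\le(1+3\|\Psi\|_\infty)^2J^*$.

(i) The Taylor polynomials of $1/F$ converge uniformly on a disc of radius larger than 1. Correct each by a polynomial of degree at most $r$ so that it interpolates $1/F$ at the roots of $\Lambda$, with multiplicities. The corrections tend to zero. With these choices of $H$, the maximum principle gives $\|\Psi\|_\infty\to0$.

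(ii) Let $H$ be the Hermite interpolant of $1/F$ at the roots of $\Lambda$, of degree at most $r$. Bernstein's inequality gives $|F^{(j)}|\le m^jS$ on $\overline{\mathbb D}$. The interpolation data, and hence the coefficients of $H$, are therefore bounded by $(2mS)^C$. The coefficients of $\Psi$ are partial sums of those of $1-FH$, so $\|\Psi\|_\infty\le(2mS)^C$. ∎

**Remark 1.** In case (i) the plant output changes by $-\Psi T_0$ and the plant input by $-\Psi Q_0x^dMA$. Both changes tend to zero uniformly in time. Hence any overshoot bounds that a design meets strictly can be preserved.

The converse estimates are instances of the classical limitations due to non-minimum phase zeros [8], [9]. Let $\sigma(F)=\sum(1-|a|)$, where the sum runs over the zeros $a\in\mathbb D$ of $F$, with multiplicity.

**Lemma 2.** Let $G=x^dF\ne0$ and $G_{\mathcal O}=x$.

(i) If $P=x/(1-px)$ with $|p|<1$, then $\mathcal J(G)\ge J^*+(1-|a|)/2$ for every zero $a\in\mathbb D$ of $F$.

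(ii) If $A$ has a root in $\mathbb D$, then $\mathcal J(G)\ge(2m)^{-C}\exp(c\,\sigma(F))\,J^*$.

*Proof.* We use the Cauchy–Schwarz bound $\|h\|_2^2\ge(1-|a|^2)|h(a)|^2$ for $h$ analytic on $\overline{\mathbb D}$.

(i) We have $\mathcal E=1+\dots+x^d+x^{d+1}h$ with $h=(1-QF)/(1-x)$. In particular $J^*=d+1$. Since $h(a)=1/(1-a)$, we get $\|h\|_2^2\ge(1-|a|)/2$.

(ii) Let $x_0$ be a root of $A$ of least modulus. The Hermite interpolant of $1/(x^{d+1}N)$ at the roots of $\Lambda$ is admissible for $x^d$. Its coefficients are bounded by $(2m)^C|x_0|^{-d}$, so $J^*\le(2m)^C|x_0|^{-2d}$.

Let $B=\prod(x-a)/(1-\bar ax)$, over the zeros of $F$ in $\mathbb D$. The identity
$$1-\Big|\frac{x_0-a}{1-\bar ax_0}\Big|^2=\frac{(1-|a|^2)(1-|x_0|^2)}{|1-\bar ax_0|^2}$$
gives $|B(x_0)|^2\le\exp(-c\,\sigma(F))$. For admissible $Q$ we have $T(x_0)=1/x_0$. Moreover, $T/(x^dB)$ is analytic on $\overline{\mathbb D}$ and has the same norm as $T$. Therefore
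$$9\|\mathcal E\|_2^2\ge\|T\|_2^2\ge(1-|x_0|^2)\,|x_0|^{-2d}\exp(c\,\sigma(F)).$$
Comparison with the bound on $J^*$ proves the claim. ∎

## III. Data rate model and link weights

Let $\alpha_e$ be the sum of the weights of the paths that start at $v_c$ and end with link $e$. Computational model 1 of [1] assigns to $e$ the rate
$$R_e=\Delta^{-1}\Big\lceil\log_2\Big(\frac{2U_{max}}{\delta_u}\cdot\frac{|\alpha_e|}{\min_g|\alpha_g|}\Big)\Big\rceil .$$
Here $\Delta$ is the slot duration, and $U_{max}$ and $\delta_u$ are the range and step of the quantizer. Suppose that each link carries an integer number $\bar R\Delta$ of bits per slot. Define the *overhead* $b=\bar R\Delta-\log_2(2U_{max}/\delta_u)$ and put $K=2^b$. The constraints $R_e\le\bar R$ become
$$0<\max_e|\alpha_e|\le K\min_e|\alpha_e|. \tag{1}$$

Call the weights *normalized* if they sum to 1 over the links entering each node $v\ne v_c$. In this case $\alpha_e=w_e$ and $G(1)=1$. Constraint (1) can then be handled one node at a time.

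**Lemma 3.** Suppose that normalized nonzero weights satisfy $|w_e|\le K|w_g|$ whenever $e$ and $g$ enter the same node. Then there are weights with the same signs that satisfy (1) and give a nonzero multiple of the same $G$.

*Proof.* Let $s_v=1/\min|w_e|$, with the minimum over the links entering $v$, and let $s_{v_c}=1$. Multiply the weight of each link $e=(v',v)$ by $s_v/s_{v'}$. The factors telescope along paths. Thus $|\alpha_e|$ becomes $s_v|w_e|\in[1,K]$, and $G$ becomes $s_{v_u}G$. ∎

We will need a recursion for $F$. Add a dummy link leaving $v_u$ in slot $\Pi+1$, which adds no delay. Let $d_e$ be the minimum delay of a path from $v_c$ that ends with $e$. Write the sum over these paths, omitting the factor $w_e$, as $x^{d_e}F_e$. Then $F_e=1$ if $e$ leaves $v_c$, and $F_e=F$ for the dummy link. If $e$ leaves $v\ne v_c$, then
$$F_e=\sum_{g\text{ enters }v}w_g\,x^{n(g,e)}F_g,\qquad n(g,e)=d_g+\mathbf 1[\eta(e)\le\eta(g)]-d_e\ge0. \tag{2}$$

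Choose a link $g_v$ entering $v$ that minimizes $(d_g,\eta(g))$ lexicographically, and call it the *first link* of $v$. It minimizes $d_g+\mathbf 1[\eta(e)\le\eta(g)]$ for every $e$ leaving $v$, so $n(g_v,e)=0$. Following first links backwards from $v_u$ gives a path from $v_c$, which we call the *spine*.

Weight 1 on the first links and 0 elsewhere would give $F=1$, but violates (1). The next two examples, both with $\Pi=1$, show what (1) imposes.

**Example 1 (ladder).** Let $n=2\lceil K\rceil$. Take two paths $v_0,v_1,\dots,v_n$ and $v_0,v_1',\dots,v_n'$, and add the links $(v_i',v_i)$. The input is $v_0$ and the output is $v_n$. There are $3n$ links, and the fan-in is at most 2.

The direct path has delay $n$ and all other paths have delay $n+1$. For positive weights, $F$ is therefore proportional to $\theta+(1-\theta)x$, where
$$\theta=\prod_{i=1}^n\frac{\alpha_{(v_{i-1},v_i)}}{\alpha_{(v_{i-1},v_i)}+\alpha_{(v'_i,v_i)}}.$$
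Under (1) we have $\theta\le(K/(K+1))^n\le1/4$. Hence $F$ has a zero of modulus at most $1/3$.

Real weights avoid this zero. Give the two links entering $v_i$ the weights $(\frac12,\frac12)$ for odd $i$ and $(2,-1)$ for even $i$, with the direct link listed first. Give weight 1 to all other links. Then $\theta=1$ and $F=1$, and by Lemma 3 one bit of overhead suffices.

**Example 2 (comb).** Let $I$ be a finite set of positive integers and $\nu=\max I$. Take a path $v_0,\dots,v_\nu$ with input $v_0$. Join $v_k$ to a new output node for each $k\in I\cup\{0\}$. There are $\nu+|I|+1$ links. Under (1), $F$ is proportional to
$$f=1+\sum_{k\in I}p_kx^k,\qquad 1/K\le|p_k|\le K. \tag{3}$$

These conclusions persist when copies are connected in series. The transfer functions multiply, and the values $\alpha_e$ within each copy are scaled by a common factor.

## IV. Data rate versus performance

**Problem 1.** Let $J(K)$ be the infimum of $\mathcal J(G)$ over real weights satisfying (1), and let $J^+(K)$ be the infimum over positive ones. Determine when these costs equal $J^*$, and how large they can be otherwise.

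### A. Data rates that guarantee optimal performance

We use two normalized weight rules with a parameter $\tau$.

**Positive rule.** At each node $v\ne v_c$, give weight 1 to the first link and $\tau$ to the other incoming links. Divide these weights by $1+(\delta_v-1)\tau$. For $0<\tau\le1$, Lemma 3 applies with $K=1/\tau$.

**Signed rule.** At each node $v\ne v_c$, form $n_v=\lfloor\delta_v/2\rfloor$ disjoint pairs of incoming links, leaving out the first link if $\delta_v$ is odd. Start with weight 1 on the first link and 0 on the others. For each pair, draw an independent uniform sign $\varepsilon$. Add $\varepsilon\tau$ to one weight of the pair and $-\varepsilon\tau$ to the other. For $0<\tau\le\frac12$, Lemma 3 applies with $K=1+1/\tau$.

Using random signs to make a polynomial uniformly small goes back to Salem and Zygmund [10]. Here the perturbations also multiply along paths, and the following lemma controls their accumulation. Write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$.

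**Lemma 4.** Under the signed rule, for all $|x|\le1$, $\tau\in\mathbb C$, $q\ge2$ and every link $e$, including the dummy link,
$$\|F_e(x)\|_{(q)}^2\le\Gamma,\qquad\|F_e(x)-1\|_{(q)}^2\le\Gamma-1,$$
where $\Gamma=\exp(2(q-1)|\tau|^2m)$.

*Proof.* Bonami's two-point inequality [11] and the triangle inequality in $L^{q/2}$ give
$$\|X+\varepsilon Y\|_{(q)}^2\le\|X\|_{(q)}^2+(q-1)\|Y\|_{(q)}^2 \tag{4}$$
for complex $X,Y$ and a uniform sign $\varepsilon$ independent of $(X,Y)$.

Process the nodes in topological order, with $n_{v_c}=0$. Let $\Gamma_v$ be the product of $1+4(q-1)|\tau|^2n_{v'}$ over the nodes $v'$ preceding $v$. Assume inductively that the links entering $v$ satisfy both bounds with $\Gamma_v$ in place of $\Gamma$. By (2), a link $e$ leaving $v$ has
$$F_e=F_{g_v}+\tau\sum_{j=1}^{n_v}\varepsilon_jY_j .$$
Each $Y_j$ is a difference of two terms $x^{n(g,e)}F_g$, so $\|Y_j\|_{(q)}^2\le4\Gamma_v$. The signs at $v$ are independent of all these $F_g$.

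Applying (4) once for each sign increases either squared norm by at most $4(q-1)|\tau|^2n_v\Gamma_v$ in total. This is the induction step. The lemma follows from $\sum_vn_v\le m/2$. ∎

**Theorem 5.** For every MCN as in Section II, the following hold.

(i) If $K\ge1+16\sqrt{m\ln(14m^2)}$, then $J(K)=J^*$.

(ii) If $K\ge2m$, then $J^+(K)=J^*$.

(iii) Suppose that each node uses one slot for all its outgoing links, and that all fan-ins are at most $\delta$, where $\delta\ge2$. If $K>\delta-1$, then $J(K)=J^*$.

In each case the weights can be chosen independently of the plant.

*Proof.* By Lemmas 1(i) and 3, it suffices to find normalized weights, with the required ratios at each node, for which $F$ has no zero in $\overline{\mathbb D}$.

(i) Use the signed rule with $q=\ln(14m^2)$ and $\tau=1/(16\sqrt{mq})$. Then $\Gamma\le\exp(1/128)$, so $4\sqrt{\Gamma-1}<\exp(-1)$. Lemma 4 and Markov's inequality give
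$$\Pr\big(|F_e(x)-1|>\tfrac14\big)\le\exp(-q)=\frac1{14m^2}.$$
At most $m$ of the polynomials $F_e$ can differ from 1. With probability at least $1/2$, all of them satisfy $|F_e-1|\le\frac14$ at all roots of unity of order $7m$.

Their degrees are less than $m$, so Bernstein's inequality yields $\|F_e-1\|_\infty\le\frac14+\frac\pi7\|F_e-1\|_\infty$. Hence
$$|F_e-1|\le\tfrac12\quad\text{on }\overline{\mathbb D}\text{, for every }e. \tag{5}$$

(ii) Use the positive rule with $\tau=1/(2m)$. The coefficients of $F$ are nonnegative and sum to 1. The spine alone contributes at least $\exp(-m\tau)>1/2$ to $F(0)$. Thus $F$ has no zero in $\overline{\mathbb D}$.

(iii) By (2), all links leaving a node $v$ now share one polynomial $F_v$. Use equal weights at nodes off the spine and at nodes of fan-in 1. At the other spine nodes, give weight $1+t$ to the first link and $-t/(\delta_v-1)$ to each remaining incoming link. The ratio $(\delta_v-1)(1+1/t)$ is at most $K$ for large $t$.

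Fix $|x|\le1$ and process the nodes in topological order. We claim that the largest value of $|F_v(x)|$ so far is attained at the latest spine node. A node off the spine averages terms that do not exceed this value in modulus, so it preserves the claim. A spine node of fan-in 1 copies the value. Any other spine node $v$, with predecessor $v'$ on the spine, has
$$|F_v(x)|\ge(1+t)|F_{v'}(x)|-t|F_{v'}(x)|=|F_{v'}(x)|.$$
The claim follows, and gives $|F(x)|\ge|F_{v_c}(x)|=1$. ∎

**Remark 2.** The rate model of [1] only sees static gains. By (5), the design in (i) keeps the gain of each link, at every frequency, between $1/2$ and $3/2$ of its static gain. We make no such claim for the design in (iii).

### B. Data rates that are necessary

For a comb polynomial $f$ as in (3), define
$$U=\frac{xf'}{\nu}=\sum_{k\in I}\frac k\nu\,p_kx^k,\qquad V=f-U=1+\sum_{k\in I}\Big(1-\frac k\nu\Big)p_kx^k. \tag{6}$$
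The comparison of $|U|$ with $|V|$ below is a classical device, used in proofs of the Erdős–Lax inequality [12].

**Theorem 6.** Let $P=x/(1-px)$ with $|p|<1$, $G_{\mathcal O}=x$, $\Pi=1$ and $K\ge1$.

(i) If $K^2\le\lfloor m/6\rfloor$, some network with at most $m$ links has $J(K)>J^*$.

(ii) If $K\le\lfloor m/6\rfloor$, some network with at most $m$ links and maximum fan-in 2 has $J^+(K)>J^*$.

(iii) If $\delta$ is an integer and $K<\delta-1$, some network with maximum fan-in $\delta$ has $J(K)>J^*$.

*Proof.* Statement (ii) follows from Example 1 and Lemma 2(i). For the others, we find a comb for which every polynomial (3) has a zero in $\mathbb D$. The coefficients range over a compact set, and the least modulus of a zero is continuous on that set. It is therefore bounded away from 1, and Lemma 2(i) gives the strict inequality.

(i) Let $n=2\lfloor m/6\rfloor$ and $I=\{n,\dots,2n-1\}$. The comb has $3n\le m$ links. Suppose that all zeros $a_j$ of $f$ satisfy $|a_j|\ge1$. For $x\in\mathbb D$,
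$$\operatorname{Re}\frac Uf=\frac1\nu\sum_j\operatorname{Re}\frac{x}{x-a_j}<\frac12 .$$
Hence $|U|<|V|$, and $U/V$ is analytic and bounded by 1 in $\mathbb D$.

Both $U$ and $V-1$ are divisible by $x^n$, so $U/V=U+O(x^{2n})$. Since $\deg U<2n$, Parseval's identity gives $\|U\|_2\le1$. Therefore
$$K^2\ge\frac1{(2n-1)^2}\sum_{k=n}^{2n-1}k^2=\frac{n(7n-1)}{6(2n-1)}>\frac n2,$$
which contradicts the hypothesis.

(iii) Let $n=\delta-1$, let $h$ be a large integer, and take
$$I=\{(h+1)^n+(h+1)^j:0\le j<n\}.$$
Suppose that $f$ has no zero in $\mathbb D$. Then $\log f$ is analytic in $\mathbb D$, vanishes at 0, and has real part at most $\ln(1+nK)$. By Carathéodory's inequality its Taylor coefficients have modulus at most $2\ln(1+nK)$.

A sum of $h$ elements of $I$, with repetitions allowed, is less than $(h+1)^{n+1}$. Any representation of it as a sum of elements of $I$ thus has at most $h$ terms. Its digits in base $h+1$ then determine the multiplicities.

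It follows that the at most $(h+1)^n$ terms of the multinomial expansion of $(f-1)^h/h$ appear, up to sign, as separate Taylor terms of $\log f$. Summing the moduli of their coefficients gives
$$\frac{(n/K)^h}{h}\le\frac{(\sum_k|p_k|)^h}{h}\le2(h+1)^n\ln(1+nK).$$
Since $n>K$, this fails for a large $h$ that depends only on $n$ and $K$. ∎

**Remark 3.** Besides positivity, [1, Proposition 7] assumes that paths of different delays merge only at the actuator. Both bounds in terms of $m$ keep their order under this assumption. Combs satisfy it. So does a direct link in parallel with $k$ two-hop paths, for which positive weights force a zero of modulus at most $K/k$.

### C. Performance below the saturation rate

Below saturation, zeros in $\mathbb D$ may be unavoidable. We vary $\tau$ to keep $F$ from being too small at the unstable poles.

**Theorem 7.** For every MCN as in Section II and every $K\ge2$,
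$$J(K)\le(2m)^C\exp(Cm/K^2)\,J^*,\qquad J^+(K)\le(2m)^C\exp(Cm/K)\,J^*.$$

*Proof.* Write $F(x;\tau)$ for the polynomial produced by either rule. In each case we construct a polynomial $\Phi(x,t)$ such that
$$\Phi(x,0)=1,\qquad|\Phi(x,t)|\le S\quad\text{for }|x|\le1,\ |t|\le3. \tag{7}$$

*Positive weights.* Let $Z(\tau)=\prod_{v\ne v_c}(1+(\delta_v-1)\tau)$ and $\Phi(x,t)=Z(t/K)F(x;t/K)$. A path visits each node at most once, so $\Phi$ is a polynomial with nonnegative coefficients. Thus $|\Phi(x,t)|\le\Phi(1,3)=Z(3/K)$, and (7) holds with $S=\exp(3m/K)$.

*Real weights.* We may assume $K\ge5$, since for smaller $K$ the first bound follows from the second. Use the signed rule and let $\Phi(x,t)=F(x;t/(K-1))$. By Lemma 4 with $q=2$, some choice of signs makes the mean of $|\Phi|^2$ over $|x|=1$, $|t|=3$ at most $\exp(18m/(K-1)^2)$. Since $\Phi$ has at most $(m+1)^2$ monomials, Parseval and Cauchy–Schwarz give (7) with $S=(m+1)\exp(9m/(K-1)^2)$.

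In both cases every $t\in[1,2]$ gives weights to which Lemma 3 applies, and $|\Phi|/S\le|F|\le S$ on $\overline{\mathbb D}$.

We now use the two-constants theorem [13]. It provides an absolute constant $\omega\in(0,1)$ such that $|\varphi(0)|\le\max_{[1,2]}|\varphi|^\omega$ whenever $\varphi$ is analytic and bounded by 1 on $|t|\le3$. Apply it to
$$\varphi(t)=\prod_{i=1}^k\frac{\Phi(x_i,t)}S,$$
where $x_1,\dots,x_k$ are the distinct roots of $\Lambda$. Some $t\in[1,2]$ has $|\varphi(t)|\ge S^{-k/\omega}$. Each factor has modulus at most 1, so $|F(x_i)|\ge S^{-k/\omega}$ for all $i$. Since $k\le r+1$, Lemma 1(ii) gives both bounds. ∎

For the converse we need a comb on which $\sigma(f)$ is large for every choice of weights. With consecutive delays, the designer could concentrate $f-1$ in a narrow frequency band. We prevent this by selecting the delays, using two published results.

**(a) Guédon, Mendelson, Pajor and Tomczak-Jaegermann [14, Theorem 3].** There is an absolute constant $C_0$ with the following property. For each even $n\ge8$ there is $I_0\subset\{1,\dots,n\}$, with $|I_0|\ge n/2$, such that every polynomial $h$ with exponents in $I_0$ satisfies $\|h\|_2\le C_0(\ln n)^{3/5}\|h\|_1$. Their bound is slightly sharper than this form.

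**(b) De Bruijn and Springer [15]; see also [16].** Let $\mathsf M(h)=\exp\int\ln|h|$ be the Mahler measure. For complex numbers $f_k,\lambda_k$,
$$\mathsf M\Big(\sum_{k=0}^\nu\lambda_kf_kx^k\Big)\le\mathsf M\Big(\sum_{k=0}^\nu\binom\nu k\lambda_kx^k\Big)\,\mathsf M\Big(\sum_{k=0}^\nu f_kx^k\Big).$$

**Lemma 8.** For $K=2^b\ge2$ there are an integer $L=O(b^{3/5})$ and a comb with $O(K^2L^3)$ links such that every polynomial (3) has $\sigma(f)\ge1/(12L^2)$.

*Proof.* Let $L=\lceil C_1b^{3/5}\rceil$ and $n=512\lceil K\rceil^2L^2$. For a large absolute constant $C_1$ we have $C_0(\ln n)^{3/5}\le L$ for all $b\ge1$. Take $I_0$ from (a) and put $I=8Ln+I_0$. The comb has at most $11Ln$ links.

We first show that $U$ dominates $V$ on a large set. For $k\in I$ we have $k/\nu\ge1/2$ and $(\nu-k)/k\le1/(8L)$. Thus (6) gives
$$\|U\|_2^2\ge\frac n{8K^2}\ge64L^2,\qquad\|V-1\|_2\le\frac{\|U\|_2}{8L}.$$
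By (a), $\|U\|_2\le L\|U\|_1$. Hence $\|U\|_1\ge8$ and $\|V\|_1\le1+\|U\|_1/8\le\|U\|_1/4$.

Let $\Omega$ be the subset of the unit circle where $|U|\ge2|V|$. The integral of $|U|$ outside $\Omega$ is at most $2\|V\|_1\le\|U\|_1/2$. Therefore
$$\tfrac12\|U\|_1\le\int_\Omega|U|\le|\Omega|^{1/2}L\|U\|_1,$$
and $|\Omega|\ge1/(4L^2)$.

Next apply (b) with $\lambda_k=1+(\zeta-1)k/\nu$, where $|\zeta|=1$. The polynomial
$$\sum_k\binom\nu k\lambda_kx^k=(1+x)^{\nu-1}(1+\zeta x)$$
has Mahler measure 1. Hence $\mathsf M(V+\zeta U)\le\mathsf M(f)$. Taking logarithms and averaging over $\zeta$ by Jensen's formula, we obtain
$$\ln\mathsf M(f)\ge\int\ln\max(|U|,|V|)\ge\int\ln|V|+|\Omega|\ln2\ge\frac{\ln2}{4L^2}.$$
The last step uses $\int\ln|V|\ge\ln|V(0)|=0$.

Since $f(0)=1$, Jensen's formula also gives $\ln\mathsf M(f)=\sum\ln(1/|a|)$, over the zeros in $\mathbb D$. For $|x|\le1/2$ we have $|f-1|\le K2^{-8Ln}<1$. All zeros thus satisfy $|a|>1/2$, and those in $\mathbb D$ have $\ln(1/|a|)\le2(1-|a|)$. It follows that $\sigma(f)\ge\ln2/(8L^2)\ge1/(12L^2)$. ∎

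**Theorem 9.** Suppose that the sampled plant has a pole with $|z|>1$, and let $G_{\mathcal O}=x$ and $\Pi=1$. For every $m\ge1$ and $K=2^b\ge2$ the following hold.

(i) Some network with at most $m$ links has
$$J(K)\ge(2m)^{-C}\exp\Big(\frac{cm}{K^2b^3}\Big)J^*.$$

(ii) Some network with at most $m$ links and fan-in at most 2 has
$$J^+(K)\ge(2m)^{-C}\exp\Big(\frac{cm}K\Big)J^*,\qquad\text{while}\qquad J(2)=J^*.$$

*Proof.* (i) Connect in series as many copies of the comb of Lemma 8 as $m$ links allow. Use a single link if no copy fits. Since $\sigma$ is additive over products, all weights satisfying (1) give
$$\sigma(F)\ge\frac{cm}{K^2L^5}-1,\qquad L^5=O(b^3).$$
Lemma 2(ii) gives the bound.

(ii) Do the same with the ladder of Example 1. Positive weights satisfying (1) give $\sigma(F)\ge\frac23\lfloor m/(6\lceil K\rceil)\rfloor$, and Lemma 2(ii) applies again. The signed weights of Example 1 give $F=1$, so $J(2)=J^*$ by Lemma 3. ∎

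## V. Conclusions

We bounded the tradeoff between data rate and tracking cost in computational model 1 of [1], for controllers of free order. The worst-case overhead at saturation is $(\frac12+o(1))\log_2m$ with real weights and $\log_2m+O(1)$ with positive weights. For single-slot nodes of fan-in at most $\delta$, the size-independent threshold is $\log_2(\delta-1)$ with real weights, and no such threshold exists with positive weights. Below saturation, the worst-case loss for strictly unstable plants is exponential, and positivity alone can cause an exponential loss.

Two gaps remain for real weights: an additive term $\frac12\log_2\log m+O(1)$ between Theorems 5(i) and 6(i), and the factor $b^3$ between Theorems 7 and 9(i). Our upper bounds do not cover controllers of prescribed order.
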